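# BORROWED DIRECTIONS: NEAR-TIGHT MEMORY BOUNDS FOR LINEAR ONLINE RLHF UNDER A COVERING REFERENCE MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online RLHF with a $d$-dimensional linear reward attains $\widetilde O(d\sqrt T)$ regret by storing a $d\times d$ curvature matrix. Sketching this matrix saves memory, but the resulting guarantees need a decaying spectrum. We show that coverage can take the place of spectral decay. Suppose the learner has read-only unlabeled samples from a reference distribution, and the conditional law of each prompt has density at most $C$ relative to it. This law may change in every round. For pairwise Bradley–Terry feedback with bounded features and parameters, we give learners that keep $\widetilde O(d\log 2C)$ bits between rounds. Their regret is $\widetilde O(d\sqrt T)$ for oblivious prompts and $\widetilde O(d^{5/2}\sqrt T)$ for adaptive prompts, whatever the spectrum. Conversely, for fixed $\delta>0$, $\log 2C\le d$ and polynomial horizons $T\ge d^2$, a budget of $d^{1-\delta}\log 2C$ bits forces worst-case regret $\Omega(T^{3/4})$. These results concern persistent memory. Our running time grows with $C$.

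## 1 INTRODUCTION

A model that learns from preferences during deployment must carry a summary of its past from one interaction to the next. Li et al. (2025) showed that, for linear rewards, an estimate and a curvature matrix suffice for $\widetilde O(d\sqrt T)$ regret. We call this the full-geometry rate. The matrix has $d^2$ entries, although the reward has only $d$ parameters.

The starting point of this work is *Directions That Matter* (Anonymous, 2027), which asks whether that cost can be made linear without statistical loss. Its algorithm, GeoSRM, keeps $l$ dominant directions and has regret $\widetilde O((l+d\Delta_l)\sqrt T)$, where $\Delta_l$ is the sketching error.

**Motivation.** The term $d\Delta_l$ is at least the total curvature outside the top $l$ directions. The bound is therefore vacuous once this tail reaches $\sqrt T$. Such tails are plausible: in that paper's measurements, 29% to 48% of the spectral mass lies outside the top 256 directions.

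RLHF has a resource that sketching does not use. A pretrained model can generate unlabeled examples, and deployment data is often assumed to be covered by such a model. This suggests the following question:

*Given a reference model that covers the prompts, how much memory does the full-geometry rate require when the spectrum is arbitrary and the prompt distribution keeps changing?*

**Contributions.** For bounded linear rewards, pairwise feedback and coverage coefficient $C$ with $\log 2C\le d$, the answer is $d\log 2C$ bits. This holds up to a factor $d^{o(1)}$, for oblivious prompts, polynomially many responses and sufficiently long polynomial horizons.

- **A sketch made of synthetic examples.** We replace each observed comparison by a *twin* from the reference samples and store only indices. A twin can be nearly orthogonal to the real feature vector. It matches only logarithmically many statistics of that vector.
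- **Regret without spectral assumptions.** With $\widetilde O(d\log 2C)$ bits we obtain regret $\widetilde O(d\sqrt T)$ for oblivious prompts and $\widetilde O(d^{5/2}\sqrt T)$ for adaptive prompts. Neither regret bound depends on $C$.
- **A nearly matching memory lower bound.** At polynomial horizons $T\ge d^2$, polynomially less memory forces regret $\Omega(T^{3/4})$. Without access to the reference, this remains true with $d^{2-\delta}$ bits, even when $C\le T$.

## 2 PRELIMINARIES AND PROBLEM SETUP

### 2.1 Online RLHF

In round $t\le T$, the learner sees a prompt $x_t$ and selects responses $a_t,a_t'$, possibly equal, from a set $\mathcal A$ of size $n$. It then observes a preference $y_t\in\{\pm1\}$.

**Assumption 1 (Linear rewards).** *The reward is $r(x,a)=\phi(x,a)^\top\theta^\star$ for a known map $\phi$ into the unit ball of $\mathbb R^d$, and $\|\theta^\star\|\le B$ for a known constant $B\ge1$.*

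Define the comparison vector $z(x,a,a')=\frac12(\phi(x,a)-\phi(x,a'))$, which has norm at most one. Under the Bradley–Terry model, $y_t$ has conditional mean $\tanh(z(x_t,a_t,a_t')^\top\theta^\star)$. The regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_a r(x_t,a)-\tfrac12\big(r(x_t,a_t)+r(x_t,a_t')\big)\Big).$$

### 2.2 Coverage and Memory

**Assumption 2 ($C$-coverage).** *Each $x_t$ is drawn from a law $p_t\le C\nu$, where $\nu$ is a fixed reference distribution and $C\ge1$ is known.*

Prompts are *oblivious* if $p_t$ depends only on earlier prompts. They are *adaptive* if it may also depend on earlier responses and labels. In both cases the environment may know $\theta^\star$, but it does not see the learner's random string.

The case $C=1$ gives i.i.d. prompts. Uniform $\nu$ on a finite set of size $C$ allows arbitrary sequences from that set. In general $\nu$ may be continuous.

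An *$M$-bit learner* keeps a state in $\{0,1\}^M$ between rounds. It knows the round number and the problem parameters. It has read-only access to a random string drawn independently of the interaction, and its scratch space within a round is not counted. The string may contain a *corpus* of i.i.d. samples from $\nu$. Our upper and lower bounds both use this model.

**Notation.** Let $L=c_B\log(2dnT)$, where $c_B$ is a sufficiently large constant depending on $B$. The symbol $\lesssim$ hides constants that depend on $B$ but not on $c_B$. The notation $\widetilde O$ hides powers of $L$, and never hides $\log C$. The corpus has one segment of $N=\lceil Ce^{4L}\rceil$ prompts for each round.

## 3 ALGORITHMS

### 3.1 Twin Sketching

The sketch has a capacity $m$ and a step size $\eta\in(0,1]$. It receives at most $m$ pairs $(z_s,\tilde y_s)$, where $z_s$ is a comparison vector of the current prompt and $\tilde y_s$ is a real target. Put $J=\lceil\log_2(m+2)\rceil$. We always have $J\le L$.

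**Student.** Starting from $w_1=0$, run
$$w_{s+1}=w_s+\eta z_s(\tilde y_s-z_s^\top w_s).$$
Let $A_0=I_d$, $A_s=I_d-\eta z_sz_s^\top$ and $P_{c,s}=A_{s-1}\cdots A_c$, with $P_{s,s}=I_d$.

**Probes.** For $0\le j\le J$, define
$$c_j(s)=2^j\lfloor s/2^j\rfloor,\qquad \rho_{j,s}(z)=\|P_{c_j(s),s}^\top z\|.$$
Thus $\rho_{j,s}(z)$ measures how much the student's error at time $c_j(s)$ can still affect its prediction on $z$.

At each multiple $c$ of $2^j$, draw a fresh uniform matrix $G_j\in\{\pm1\}^{d\times k}$, where $k=\lceil24(\log N+L)\rceil$. Maintain $P_{c,s}G_j$ by multiplying by each new $A_s$. Our estimate of $\rho_{j,s}$ is
$$\hat\rho_{j,s}(z)=\frac1m+\min\Big\{1,\ \min_{i\le j}k^{-1/2}\|(P_{c_i(s),s}G_i)^\top z\|\Big\}.$$

**Twins.** The application supplies a matrix $\bar H\succeq I_d$, fixed before the round. The *signature* of $z$ consists of the integers
$$\lceil\log_2\hat\rho_{j,s}(z)\rceil\quad(0\le j\le J)\qquad\text{and}\qquad\lceil\log_2(1/m+\|z\|_{\bar H^{-1}})\rceil.$$
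The twin $z_s'$ is the first comparison vector in the current corpus segment with the same signature as $z_s$. If there is none, set $z_s'=0$. A twin is specified by $O(\log C+L)$ bits.

**Averaging.** We average the student's iterates with matrix weights given by the twins. A *summary* is a pair $(H,\theta)$ with $H\succ0$. Two summaries merge by
$$(H_1,\theta_1)\oplus(H_2,\theta_2)=\big(H_1+H_2,\ (H_1+H_2)^{-1}(H_1\theta_1+H_2\theta_2)\big).$$
Step $s$ creates the summary $(z_s'z_s'^\top+I_d/m,\ w_s)$. Whenever two stored summaries represent equally many steps, we merge them. We then sparsify the twin part of the merged matrix by Fact 2 with $\gamma=1/(4J)$, leaving its vector unchanged. The output $(H,\hat\theta)$ is the merge of all stored summaries with $(I_d,0)$.

A *restart* resets the student, the probes and their step counter, but keeps the summaries. Restarts divide the stream into *runs*.

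**Complexity.** There are $J+1$ probe matrices. There are at most $J$ summaries, each with $O(dJ^2)$ weighted twins. Real numbers need $O(L)$ bits each (Appendix B.1). The total is $O(dL^3(\log C+L))$ bits.

**Lemma 1 (Twin sketch).** *Let Assumptions 1 and 2 hold. Suppose that, given the history at the start of each run, the run's prompts, its input vectors and arrival times, and the corpus are jointly independent of its probes. With probability $1-O(TLn^2e^{-L})$, the following hold throughout.*

*(a) $\frac12\rho_{j,s}(z)\le\hat\rho_{j,s}(z)\le2\rho_{j,s}(z)+2/m$ for every comparison vector $z$ of the current prompt or corpus segment.*

*(b) $\|z_s'\|_{\bar H^{-1}}\ge\frac12\|z_s\|_{\bar H^{-1}}-\frac1{2m}$.*

*(c) $H\succeq I_d+\frac12\sum z'z'^\top$, where the sum is over all twins so far.*

*(d) If $\eta=1$ and there have been $R$ runs, then for the realized inputs and twins, every $\theta\in\mathbb R^d$ and every choice of targets,*
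$$\|\hat\theta-\theta\|_H^2\lesssim dL^2\Big(R\|\theta\|^2+\sum_{\text{all steps}}(\tilde y_s-z_s^\top\theta)^2\Big).$$

**Remark 1.** Part (d) is the central estimate. Its left side uses a geometry made entirely of synthetic examples, while its right side involves only errors on real ones. The conversion costs a factor $dL^2$, independent of $C$ and of the spectrum.

### 3.2 Handling the Preference Link

The student is linear, so an auxiliary *teacher* handles the link function. Given $\Sigma\succ0$ and a step size $\gamma$, it runs
$$\vartheta_{s+1}=\Pi_\Sigma\Big(\vartheta_s+\gamma\Sigma^{-1}z_s\big(y_s-\tanh(z_s^\top\vartheta_s)\big)\Big).$$
Here $\Pi_\Sigma$ is the projection onto $\{\|\theta\|\le B\}$ in the $\Sigma$-norm, and $\vartheta_1$ lies in this ball.

**Lemma 2.** *With probability at least $1-e^{-L}$, at all times,*
$$\sum_s\big(z_s^\top(\vartheta_s-\theta^\star)\big)^2\lesssim\frac{\|\vartheta_1-\theta^\star\|_\Sigma^2}{\gamma}+\gamma\sum_s\|z_s\|_{\Sigma^{-1}}^2+L.$$

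## 4 APPLICATIONS

### 4.1 Deployment with Oblivious Prompts

**Units.** A *unit of accuracy $\epsilon$* contains a sketch of capacity $m=\lceil L^{12}d^2/\epsilon^2\rceil$, which is never restarted. It also contains a teacher with $\Sigma=I_d$, $\gamma=m^{-1/2}$ and $\vartheta_1=0$. On receiving $(z_s,y_s)$, it gives the sketch the target
$$\tilde y_s=y_s+\psi\big(\mathrm{clip}_{[-8\epsilon,8\epsilon]}(z_s^\top\vartheta_s)\big),\qquad\psi(u)=u-\tanh u.$$
It ignores labels beyond the $m$-th. There are two cases.

- If $\epsilon>d^{-1/2}$, take $\eta=1/(dL^8)$. The unit *certifies* $z$ when $\hat\rho_{J,s}(z)\le\epsilon/L$, and predicts $z^\top w_s$. Twins are not needed.
- If $\epsilon\le d^{-1/2}$, take $\eta=1$ and let $\bar H$ be the current $H$. The unit certifies $z$ when $\|z\|_{H^{-1}}\le\omega:=\epsilon/(\sqrt dL^5)$, and predicts $z^\top\hat\theta$.

**Data Collection.** Let $\epsilon_\ell=B2^{-\ell-2}$. Let $\ell_*$ be the largest $\ell\ge1$ with $\epsilon_\ell\ge d/\sqrt T$, or zero if there is none. Put $q_i=2^i/(nT)$ and $i_*=\lceil\log_2(nT)\rceil$. Keep a unit $(\ell,i)$ of accuracy $\epsilon_\ell$ for each $1\le\ell\le\ell_*$ and $0\le i\le i_*$.

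**Algorithm 1 (round $t$).** Set $\mathcal A_1=\mathcal A$. For $\ell=1,\dots,\ell_*$:

1. Let $a_0$ be the first element of $\mathcal A_\ell$. Put $z_a=z(x_t,a,a_0)$ and $\mathcal U=\mathcal A_\ell$.
2. For $i=0,\dots,i_*$:
   - With probability $\min\{1,q_i|\mathcal U|\}$, play $(a,a_0)$ for a uniform $a\in\mathcal U$, give the outcome to unit $(\ell,i)$, and end the round.
   - Otherwise, for each $a\in\mathcal U$ whose $z_a$ this unit certifies, record its prediction $\hat g_a$ and remove $a$ from $\mathcal U$.
3. Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\hat g_a\ge\max_{a'\in\mathcal A_\ell}\hat g_{a'}-2\epsilon_\ell\}$.

If the round has not ended, play $(a,a)$ for any $a\in\mathcal A_{\ell_*+1}$.

Since $q_{i_*}\ge1$, Step 3 is reached only when $\mathcal U$ is empty.

**Theorem 1.** *Under Assumptions 1 and 2 with oblivious prompts, Algorithm 1 keeps $\widetilde O(d\log 2C)$ bits between rounds. With probability at least $1-1/T$,*
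$$\mathrm{Regret}_T\le\widetilde O(d\sqrt T).$$

**Remark 2.** When $C$ is polynomial in $d$, $n$ and $T$, this is the full-geometry rate with nearly linear memory. It needs no stationarity, eigenvalue bound or spectral decay.

### 4.2 Deployment with Adaptive Prompts

Adaptivity matters when users react to the model. It also matters when the prompt includes candidate responses generated by a policy trained on earlier feedback.

**Algorithm 2.** Use one sketch with $m=4T$ and $\eta=1$, and put $\beta=d^2L^4$. Work in epochs.

1. At the start of an epoch, save a copy $(\bar H,\bar\theta)$ of the sketch output and restart the sketch. Start a teacher with $\Sigma=\bar H$, $\gamma=\beta$ and $\vartheta_1=\Pi_{\bar H}(\bar\theta)$.
2. In each round, consider the responses that are optimal for some $\theta$ with $\|\theta-\bar\theta\|_{\bar H}\le\beta$. Among them, play a pair maximizing $\|z\|_{\bar H^{-1}}$.
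3. Give the sketch the target $\tilde y_s=z_s^\top\vartheta_s$. Then update the teacher with the observed label.
4. End the epoch once its sum of $\|z_s\|_{\bar H^{-1}}^2$ reaches one.

**Theorem 2.** *Under Assumptions 1 and 2 with adaptive prompts, Algorithm 2 keeps $\widetilde O(d\log 2C)$ bits between rounds. With probability at least $1-1/T$,*
$$\mathrm{Regret}_T\le\widetilde O(d^{5/2}\sqrt T).$$

## 5 LOWER BOUND

Here prompts are vectors in the unit ball. There are two responses, with $\phi(x,1)=x$ and $\phi(x,2)=0$, and $B=1$.

**Theorem 3.** *Fix $\delta\in(0,1)$ and $\alpha>2$. There is $c>0$ such that the following hold for all sufficiently large $d$ and all $d^2\le T\le d^\alpha$.*

*(a) For every $C\ge1$ with $\log 2C\le d$, there is a reference $\nu$ with the following property. Every learner with at most $d^{1-\delta}\log 2C$ bits, even one that knows $\nu$, has expected regret at least $cT^{3/4}$ on some oblivious $C$-covered instance.*

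*(b) Suppose the learner is given neither $\nu$ nor a corpus. Then every learner with at most $d^{2-\delta}$ bits has expected regret at least $cT^{3/4}$ on some oblivious instance that is $T$-covered by some $\nu$.*

**Remark 3.** At $T=d^\alpha$, this regret is polynomially larger than the bound of Theorem 1 when $\alpha>4$, and than that of Theorem 2 when $\alpha>10$. In these ranges both algorithms use optimal memory up to $d^{o(1)}$. Part (b) shows that unlabeled reference samples can reduce the required memory from nearly quadratic to nearly linear.

## 6 CONCLUSION

With a covering reference model, linear online RLHF needs about $\log 2C$ bits per dimension to retain square-root regret at long polynomial horizons. Three questions remain open. Our corpus has size $C\cdot\mathrm{poly}(d,n,T)$ and must be searched, so we claim no gain in running time. We do not claim that the powers of $d$ in our regret bounds are optimal. We also treat only pairwise feedback.

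## REFERENCES

Abbasi-Yadkori, Pál and Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

Achlioptas. Database-friendly random projections. PODS, 2001.

Anonymous. Directions that matter: Efficient online RLHF via preference geometry sketching. ICLR submission, 2027.

Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

Bach and Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). NeurIPS, 2013.

Batson, Spielman and Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

Ben-Eliezer, Jayaram, Woodruff and Yogev. A framework for adversarially robust streaming algorithms. PODS, 2020.

Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

Chen and Yu. Agnostic smoothed online regression with adversarial responses. arXiv:2609.32478, 2026.

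Cohen, Lee, Musco, Musco, Peng and Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

Dagan, Kur and Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.

Foster, Mhammedi and Rohatgi. Is a good foundation necessary for efficient reinforcement learning? COLT, 2025.

Haghtalab, Roughgarden and Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.

Harsha, Jain, McAllester and Radhakrishnan. The communication complexity of correlation. CCC, 2007.

Hassibi, Sayed and Kailath. H∞ optimality of the LMS algorithm. IEEE Trans. Signal Process., 1996.

Kapralov, Lee, Musco, Musco and Sidford. Single pass spectral sparsification in dynamic streams. FOCS, 2014.

Kuzborskij, Cella and Cesa-Bianchi. Efficient linear bandits through matrix sketching. AISTATS, 2019.

Li, Qian, Zhao and Zhou. Provably efficient online RLHF with one-pass reward modeling. NeurIPS, 2025.

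OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, 2026.

Robins. Catastrophic forgetting, rehearsal and pseudorehearsal. Connection Science, 1995.

Saha. Optimal algorithms for stochastic contextual preference bandits. NeurIPS, 2021.

Sharan, Sidford and Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

Wen, Yin, Zhang, Zhao, Zhang and Wei. Revisiting matrix sketching in linear bandits. ICLR, 2026.

## A MORE RELATED WORKS

**Sketching.** Sketched bandit algorithms either pay for the spectral tail (Kuzborskij et al., 2019) or let the sketch grow toward full rank (Wen et al., 2026). The closest streaming result is that of Kapralov et al. (2014), which uses nearly linear space when every row belongs to a known dictionary of polynomial size. In our setting, no observed row need belong to the corpus or be close to it. Iterate averaging gives fast least-squares rates for i.i.d. data (Bach and Moulines, 2013). Our matrix weights let averaging work under drift.

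**Coverage and Synthetic Data.** Assumption 2 is the smoothed adversary model (Haghtalab et al., 2021; Chen and Yu, 2026). Foster et al. (2025) relate coverage by a base model to running time. To our knowledge, its role in memory has not been characterized before. Labeling synthetic inputs with one's own model is pseudorehearsal (Robins, 1995). Naming a sample by its index in a shared random list is the technique of Harsha et al. (2007).

**Proof Techniques.** Inequality (1) below is due to Hassibi et al. (1996), and the dyadic splitting is the Rademacher–Menshov device. Algorithm 1 combines the independent levels of Auer (2002) with the repeated halving of Cohen et al. (2015). Algorithm 2 adapts the pair selection of Saha (2021) and refreshes randomness as in sketch switching (Ben-Eliezer et al., 2020).

**Memory Lower Bounds.** Quadratic barriers are known for regression (Sharan et al., 2019; Dagan et al., 2019; OpenAI, 2026). Our tree of subspaces is inspired by the recursive construction of Blanchard (2024). Conditionally independent replicas are a standard device in Bayesian information arguments.

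## B OMITTED PROOFS FOR SECTION 3

### B.1 Proof of Lemma 1

**Energy inequality.** Fix a run and a vector $\theta$. Put $e_s=w_s-\theta$ and $u_s=\tilde y_s-z_s^\top\theta$, so that $e_{s+1}=A_se_s+\eta u_sz_s$. Expanding the square and using $\eta\|z_s\|^2\le1$ gives
$$\|e_{s+1}\|^2+\eta(z_s^\top e_s)^2\le\|e_s\|^2+\eta u_s^2.\tag{1}$$
This holds for any starting vector and any inputs $u_s$. Start at time $c$ from each standard basis vector, take $u=0$, and sum. This gives
$$\eta\sum_{s\ge\max\{c,1\}}\|P_{c,s}^\top z_s\|^2\le d.\tag{2}$$

**Part (a).** Each $A_s$ is a contraction, so $\rho_{j,s}(z)\le1$ is nonincreasing in $j$. By the independence hypothesis and Fact 1, each probe norm is within a factor two of its true value, except with probability $2e^{-k/24}\le2e^{-L}/N$. Take a union bound over $T$ rounds, $J+1$ scales and $(N+1)n^2$ vectors. Monotonicity in $j$ then gives (a), even if each probe norm has an additional rounding error of $1/m$.

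**Part (b).** The first $J+1$ entries of a signature form a monotone sequence. Each entry of the signature takes at most $J+1$ values. Hence there are at most $(J+1)\binom{2J+1}{J}\le e^{3L}$ signatures.

Condition on the state and history before round $t$, and fix $(a,a')$. The signature of $z(x,a,a')$ partitions the prompts into at most $e^{3L}$ cells $F$. The current segment is independent of $x_t$ and of this partition. It misses the cell of $x_t$ with probability
$$\sum_Fp_t(F)(1-\nu(F))^N\le C\sum_F\nu(F)e^{-N\nu(F)}\le Ce^{3L}/N\le e^{-L}.$$
After a union bound over rounds and pairs, every input has a twin with its signature. Equality of the last entry gives (b). Equality of the other entries, together with (a), gives
$$\rho_{j,s}(z_s')\le8\rho_{j,s}(z_s)+8/m.$$
Combining this with (2) for $\eta=1$, we get for every $j$ and $c$
$$\sum_{s:\,c_j(s)=c}\rho_{j,s}(z_s')^2\le256d.\tag{3}$$

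**Part (c).** Each step's matrix passes through at most $J$ sparsifications. Each sparsification loses a factor $1-1/(4J)$, and rounding the weights down loses at most the same factor again. Finally, $(1-1/(4J))^{2J}\ge1/2$.

**Part (d).** Within a run, put $b_0=-\theta$ and $u_0=\|\theta\|$, and put $b_i=u_iz_i$ for $i\ge1$. Then $e_s=\sum_{i=0}^{s-1}P_{i+1,s}b_i$. The integer intervals $D_{j,s}=[c_{j+1}(s),c_j(s))$, for $0\le j<J$, partition $[0,s)$. Thus
$$e_s=\sum_{j<J}P_{c_j(s),s}v_{j,s},\qquad v_{j,s}=\sum_{i\in D_{j,s}}P_{i+1,c_j(s)}b_i.$$
The vector $v_{j,s}$ is the error produced by the inputs in $D_{j,s}$ alone. So (1) gives $\|v_{j,s}\|^2\le\sum_{i\in D_{j,s}}u_i^2$.

For fixed $j$, this vector depends on $s$ only through $c_j(s)$. Distinct values of $c_j(s)$ give disjoint intervals. By Cauchy–Schwarz and (3),
$$\sum_s\big(z_s'^\top P_{c_j(s),s}v_{j,s}\big)^2\le256d\sum_{i\ge0}u_i^2.$$
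The triangle inequality over $j$ now yields
$$\sum_s(z_s'^\top e_s)^2\le256dJ^2\sum_{i\ge0}u_i^2.\tag{4}$$

Define the error of a summary $(H',\theta')$ as $\|\theta'-\theta\|_{H'}^2$. If $(H',\theta')$ is the merge of $(H_1,\theta_1)$ and $(H_2,\theta_2)$, then
$$\sum_{i=1}^2\|\theta_i-\theta\|_{H_i}^2=\|\theta'-\theta\|_{H'}^2+\sum_{i=1}^2\|\theta_i-\theta'\|_{H_i}^2.\tag{5}$$
So errors are subadditive under merging. Sparsification decreases the matrix, and hence the error. The summary created at step $s$ has error $(z_s'^\top e_s)^2+\|e_s\|^2/m$, and (1) gives $\|e_s\|^2\le\sum_{i\ge0}u_i^2$. The summary $(I_d,0)$ has error $\|\theta\|^2$. Summing over all steps and runs and applying (4) proves (d). ∎

**Finite precision.** In both algorithms the targets are bounded by $B+1$. Store each twin's weight as the coefficient of its normalized vector. All stored numbers then have magnitude $e^{O(L)}$, by (1), (5) and the bound $H'\succeq I_d/m$. Round them toward zero to multiples of $e^{-20L}$.

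The loss from rounding weights is absorbed by the term $I_d/m$, as used in (c). The student and probe recursions are nonexpansive, so their rounding errors only add, and (a) allows for this. By (5), merging does not amplify perturbations in the summary norms. Thus the stored $w_s$ is within $e^{-L}$ of its exact value, and so is $\hat\theta$ in the $H$-norm. Rounding the teacher keeps it in the ball and adds $O(1)$ to Lemma 2. Every estimate below absorbs these terms.

### B.2 Proof of Lemma 2

Let $g_s=z_s^\top(\vartheta_s-\theta^\star)$, $\varepsilon_s=y_s-\tanh(z_s^\top\theta^\star)$ and $\kappa=\cosh^2B$. The projection is nonexpansive, and $\tanh'\ge1/\kappa$ on $[-B,B]$. Hence
$$\|\vartheta_{s+1}-\theta^\star\|_\Sigma^2\le\|\vartheta_s-\theta^\star\|_\Sigma^2-\frac{2\gamma}\kappa g_s^2+2\gamma g_s\varepsilon_s+4\gamma^2\|z_s\|_{\Sigma^{-1}}^2.$$
By Hoeffding's lemma, $\exp\big(\sum_s(g_s\varepsilon_s/\kappa-g_s^2/(2\kappa^2))\big)$ is a supermartingale. Ville's inequality gives $\sum g_s\varepsilon_s\le\sum g_s^2/(2\kappa)+\kappa L$ at all times, with probability at least $1-e^{-L}$. Summing the display proves the claim. ∎

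## C OMITTED PROOFS FOR SECTION 4

### C.1 Proof of Theorem 1

Generate each unit's labels from its own independent random variables, and order the units lexicographically. The vectors offered or given to a unit are determined by the prompts, the corpus, the selection coins, and the probes and label noise of earlier units. Because prompts are oblivious, these vectors are independent of the unit's own probes and label noise.

**Lemma 3.** *With probability $1-O(TLn^2e^{-L})$, a unit of accuracy $\epsilon$ has both of the following properties.*

*(i) At most $m/8$ of its first $m$ inputs are uncertified when they arrive.*

*(ii) If all its inputs satisfy $|z_s^\top\theta^\star|\le8\epsilon$, then every certified prediction is within $\epsilon$ of $z^\top\theta^\star$.*

*Proof.* Condition on the variables listed above and on the unit's probes. This fixes the inputs, twins and matrices, none of which use the unit's labels. The noises $\varepsilon_s$ remain independent and centered. Assume the conclusions of Lemma 1, which do not involve these noises.

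Write $\tilde y_s-z_s^\top\theta^\star=\varepsilon_s+v_s$. Since $\psi'=\tanh^2$, the hypothesis of (ii) gives $|v_s|\le64\epsilon^2|z_s^\top(\vartheta_s-\theta^\star)|$. On the event of Lemma 2,
$$\|v\|\lesssim\epsilon^2m^{1/4}\lesssim\epsilon^{3/2}d^{1/2}L^3.\tag{6}$$
Each of the at most $nT$ prediction errors is a fixed linear function of $(\theta^\star,\varepsilon+v)$. Let $\chi$ be its coefficient vector on the second argument. Hoeffding's inequality gives $|\langle\chi,\varepsilon\rangle|\le\|\chi\|\sqrt{2L}$, except with probability $2e^{-L}$. Cauchy–Schwarz gives $|\langle\chi,v\rangle|\le\|\chi\|\|v\|$.

*Case $\epsilon>d^{-1/2}$.* The prediction error is $-z^\top P_{0,s}\theta^\star+\langle\chi,\varepsilon+v\rangle$, and (1) gives $\|\chi\|\le\sqrt\eta$. For certified $z$, its magnitude is at most
$$2B\epsilon/L+\sqrt\eta\,(\sqrt{2L}+\|v\|)\lesssim\epsilon/L,$$
where we used (6) and $d^{-1/2}<\epsilon\le B$.

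An uncertified input has $\rho_{J,s}(z_s)\ge\epsilon/(4L)$ by Lemma 1(a). By (2), there are at most $16d^2L^{10}/\epsilon^2$ such inputs.

*Case $\epsilon\le d^{-1/2}$.* Lemma 1(d) holds for all parameters and targets. So the full coefficient vector of the prediction error has norm $\lesssim\sqrt dL\|z\|_{H^{-1}}$. By (6), $\|v\|\lesssim L^3$. For certified $z$, the error is therefore
$$\lesssim\sqrt dL\,\omega\,(B+\sqrt L+L^3)\lesssim\epsilon/L.$$

Let $V_s=I_d+\sum_{i<s}z_i'z_i'^\top$. If $z_s$ is uncertified, Lemma 1(b) gives $\|z_s'\|_{H^{-1}}\ge\omega/4$. Lemma 1(c) then gives $\|z_s'\|_{V_s^{-1}}^2\ge\omega^2/32$. By Fact 3, there are $\lesssim dL/\omega^2\le m/L$ such inputs.

In both cases, (i) and (ii) follow for large $c_B$. ∎

There are $O(L^2)$ units, so we may assume that Lemma 3 holds for all of them.

**Number of queries.** Fix a level $\ell$ and a stage $i<i_*$. Let $X_t$ indicate a query by unit $(\ell,i+1)$ in round $t$. Let $Y_t$ indicate a query by unit $(\ell,i)$ of a vector that it does not certify.

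Suppose the round reaches $(\ell,i)$ with $u$ responses in $\mathcal U$, of which $u'$ are uncertified. If $q_iu\ge1$, then $X_t=0$. Otherwise $Y_t=1$ has probability $q_iu'$, and $X_t=1$ has probability at most $2q_iu'$. Thus $\mathbb EX_t\le2\,\mathbb EY_t$, conditionally on the past. The two events are disjoint, so
$$\mathbb E\big[(5/4)^{X_t}2^{-Y_t}\big]=1+\tfrac14\mathbb EX_t-\tfrac12\mathbb EY_t\le1.$$
By Markov's inequality, $\sum_tX_t\le4\sum_tY_t+5L$ except with probability $e^{-L}$.

Unit $(\ell,0)$ queries with probability at most $1/T$ in each round. The same exponential moment bounds its number of queries by $5(L+1)$, except with probability $e^{-L}$. By induction on $i$ and Lemma 3(i), every unit at level $\ell$ makes at most $m_\ell$ queries, where $m_\ell$ is its capacity.

**Elimination.** We claim that in every round reaching level $\ell$, the set $\mathcal A_\ell$ contains an optimal response and all its members have reward gap at most $16\epsilon_\ell$.

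This holds for $\ell=1$ because $16\epsilon_1=2B$. If it holds at level $\ell$, all inputs at that level satisfy $|z^\top\theta^\star|\le8\epsilon_\ell$. By Lemma 3(ii), each $\hat g_a$ is within $\epsilon_\ell$ of $\frac12(r(x_t,a)-r(x_t,a_0))$. Hence the optimal response survives. Every survivor has gap at most $8\epsilon_\ell=16\epsilon_{\ell+1}$.

**Regret.** Grouping rounds by the level at which they end,
$$\mathrm{Regret}_T\le16T\epsilon_{\ell_*+1}+\sum_{\ell\le\ell_*}16(i_*+1)m_\ell\epsilon_\ell\lesssim d\sqrt T+L^{13}d^2\sum_{\ell\le\ell_*}\epsilon_\ell^{-1}\lesssim L^{13}d\sqrt T.$$
The total failure probability is $O(TL^3n^2e^{-L})\le1/T$. The state consists of $O(L^2)$ sketches and teachers. ∎

### C.2 Proof of Theorem 2

Within an epoch, the responses and the stopping rule depend only on the prompts and on $(\bar H,\bar\theta)$. The epoch's probes affect nothing visible until it ends. Hence Lemma 1 applies. We also assume Lemma 2 for each of the at most $T$ epochs. The total failure probability is at most $1/T$.

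**Number of epochs.** Since $\bar H\succeq I_d$, every epoch has $\sum\|z_s\|_{\bar H^{-1}}^2\le2$. In a completed epoch, Lemma 1(b) and the triangle inequality give
$$\Big(\sum\|z_s'\|_{\bar H^{-1}}^2\Big)^{1/2}\ge\frac12-\frac1{2\sqrt m}\ge\frac14.$$
Let $V$ be $I_d$ plus the sum of $z'z'^\top$ over the twins of earlier epochs. Lemma 1(c) gives $\sum\|z_s'\|_{V^{-1}}^2\ge1/32$. So a completed epoch multiplies $\det V$ by at least $33/32$. Since $\det V\le(1+T)^d$, the number of epochs is $R\lesssim dL$.

**Confidence.** We show by induction that $\|\bar\theta-\theta^\star\|_{\bar H}\le\beta$ in every epoch. Initially this norm is at most $B$. In any epoch where the claim holds, Lemma 2 gives $\sum(\tilde y_s-z_s^\top\theta^\star)^2\lesssim\beta$. If it has held so far, Lemma 1(d) bounds the next saved output by
$$\|\bar\theta-\theta^\star\|_{\bar H}^2\lesssim dL^2\cdot R\beta\lesssim\beta^2/L.$$
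This closes the induction for large $c_B$.

**Regret.** An optimal response $a^\star$ is always a candidate. If a played response $a$ is optimal for $\theta$ in the ellipsoid, its gap is at most
$$(\phi(x_t,a^\star)-\phi(x_t,a))^\top(\theta^\star-\theta)\le4\beta\|z_t\|_{\bar H^{-1}}.$$
By Cauchy–Schwarz, $\mathrm{Regret}_T\le4\beta\sqrt{2RT}=\widetilde O(d^{5/2}\sqrt T)$. The matrix $\bar H$ is saved as a list of weighted twins, so the memory bound holds. ∎

## D OMITTED PROOFS FOR SECTION 5

Notation in this appendix is local, and $\mathcal I$ denotes mutual information in nats. The instance will be drawn independently of the learner's random string. We may therefore fix that string, including the corpus.

Split $\mathbb R^d$ into $b=\lfloor d/h\rfloor$ coordinate blocks of dimension $h$, ignoring leftover coordinates. A *task of dimension $p$* is a random tuple $(V,\xi)=(V^\beta,\xi^\beta)_{\beta\le b}$. Each $V^\beta$ is a $p$-dimensional subspace of block $\beta$. Given $V$, the $\xi^\beta$ are independent uniform unit vectors in these subspaces. The task's *prompt law* picks a uniform block $\beta$ and then a uniform unit vector in $V^\beta$.

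### D.1 Auxiliary Lemmas

**Lemma 4.** *Suppose $\tau$ consecutive prompts are drawn independently from a task's prompt law and satisfy $x^\top\theta^\star=\lambda x^\top\xi$. Let $W$ be the state before these rounds, and put $D=bp$. If $\mathcal I(\xi;W\mid V)\le D/64$ and $\tau\lambda^2/p\le D/8$, then each of these rounds has expected regret at least $\lambda/(7\sqrt p)$.*

*Proof.* A label with reward gap $\Delta=x^\top\theta^\star$ has KL divergence at most $\Delta^2/8$ from a fair coin, and $\mathbb E\Delta^2=\lambda^2/p$. By the chain rule, $W$ and the observations in these rounds carry information at most $D/32$ about $\xi$, given $V$.

Let $\bar\xi$ be the posterior mean of $\xi$ before one of the rounds, given $V$ and this information. Uniform unit vectors satisfy $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/(2p)}$. Fact 4 with $v=p\bar\xi$ gives $\mathbb E\|\bar\xi\|^2\le(2/p)(D/32)=b/16$. So a fresh prompt has $\mathbb E|x^\top\bar\xi|\le1/(4\sqrt p)$.

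The second moment of $x^\top\xi$ is $1/p$, and its fourth moment is at most $3/p^2$. Hölder's inequality gives $\mathbb E|x^\top\xi|\ge1/\sqrt{3p}$.

The regret of the round is $\frac12(|\Delta|-\sigma\Delta)$, where the learner chooses $\sigma\in\{-1,0,1\}$. Its expectation is at least $\frac\lambda{2\sqrt p}\big(\frac1{\sqrt3}-\frac14\big)\ge\frac\lambda{7\sqrt p}$. ∎

**Lemma 5.** *Independently for $\beta\le b$, let $U^\beta$ be a uniform $s$-dimensional subspace of $\mathbb R^p$, and let $\xi^\beta$ be a uniform unit vector in it. Let $\mathcal G$ be a random variable that determines $U$, with $\mathcal I(\xi;\mathcal G\mid U)=\Delta$. Let $W$ take at most $2^M$ values and be independent of $\xi$ given $\mathcal G$. Then for every integer $1\le r\le s/4$,*
$$\mathcal I(\xi;W)\le\frac Mr+\frac{3p}s(\Delta+br).$$

*Proof.* Given $(\mathcal G,W)$, draw independent replicas $\xi_1,\dots,\xi_r$ from the law of $\xi$ given $\mathcal G$. Let $P$ be their joint marginal law. Let $P_0$ be the law of $rb$ independent uniform unit vectors in $\mathbb R^p$. Divergence from a product measure is superadditive, so
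$$r\,\mathcal I(\xi;W)\le\mathbb E\,\mathrm{KL}\big(P(\cdot\mid W)\,\|\,P_0\big)\le M+\mathrm{KL}(P\|P_0).$$

Let $Q$ be the law the replicas would have if they were independent and uniform given $U$. By data processing, $\mathrm{KL}(P\|Q)\le r\Delta$.

Let $X_j^\beta$ be the squared length of the projection of $\xi_j^\beta$ onto the span of $\xi_1^\beta,\dots,\xi_{j-1}^\beta$, with $X_1^\beta=0$. Under both $Q$ and $P_0$, the conditional law of $\xi_j^\beta$ is invariant under orthogonal maps preserving that span. For $j\ge2$, the respective laws of $X_j^\beta$ are
$$\mathrm{Beta}\big(\tfrac{j-1}2,\tfrac{s-j+1}2\big)\qquad\text{and}\qquad\mathrm{Beta}\big(\tfrac{j-1}2,\tfrac{p-j+1}2\big).$$
Their density ratio is $(1-X_j^\beta)^{-(p-s)/2}$ times a normalizing constant that is at most one. Hence
$$\mathrm{KL}(P\|P_0)\le r\Delta+\frac p2\sum_{j,\beta}\mathbb E_P\log\frac1{1-X_j^\beta}.$$

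Put $a=(s-j+1)/2\ge3s/8$. The first Beta law above is stochastically dominated by $\mathrm{Beta}(r,a)$. So under that law,
$$\mathbb E(1-X)^{-s/4}\le\prod_{i=0}^{r-1}\frac{a+i}{a+i-s/4}\le3^r.$$
Apply Fact 4 conditionally on $\mathcal G$ and the earlier replicas, comparing $\xi_j$ with the uniform law in $U$. This gives
$$\frac s4\sum_\beta\mathbb E_P\log\frac1{1-X_j^\beta}\le\Delta+br\log3.$$
Combining the displays yields $\mathcal I(\xi;W)\le M/r+\Delta+(2p/s)(\Delta+br\log3)$, which implies the claim. ∎

### D.2 Proof of Theorem 3

Let $M$ be the memory budget. Constants here depend on $\alpha$ and $\delta$.

**Very small memory.** Suppose the budget in (a) is at most $d/64$. Take one block, $V=\mathbb R^d$ and $\theta^\star=\xi$. Let prompts be i.i.d. from the uniform law $\nu$ on the sphere. Lemma 4 with $\tau=\lambda=1$ applies to each round, and gives regret at least $T/(7\sqrt d)\ge T^{3/4}/7$. So in (a) we may assume $\log 2C>d^\delta/64$.

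**Parameters.** Take $h=\lfloor\log(2C)/(8\log T)\rfloor$ in (a), and $h=d$ in (b). Put
$$g=\lceil\alpha/\delta\rceil,\qquad K=\big\lceil(2^{g+3}\sqrt T/d)^{1/g}\big\rceil,\qquad S=K^g.$$
Then $S=\Theta(\sqrt T/d)$ and $K=O(d^{\delta/2})$. In both parts,
$$h/K\to\infty\qquad\text{and}\qquad MK/h=o(d).\tag{7}$$

**A tree of tasks.** The root consists of the full blocks, and we set $\theta^\star=\xi/\sqrt b$. Each task $(V,\xi)$ of dimension $p$ and depth less than $g$ has $K$ children, constructed as follows.

Put $s=\lfloor p/(2K)\rfloor$. Independently in each block, draw an orthogonal decomposition $V=U_0\oplus\dots\oplus U_K$ with $\dim U_i=s$ for $i\ge1$, together with unit vectors $\xi_i\in U_i$ for $i\ge1$. Use the rotation-invariant law conditioned on
$$\xi=K^{-1/2}(\xi_1+\dots+\xi_K).$$
Let $V_i$ be the orthogonal complement of $\xi_1,\dots,\xi_{i-1}$ inside $U_0\oplus\dots\oplus U_i$. The $i$-th child is $(V_i,\xi_i)$.

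Since $\xi$ is uniform given $V$, the decomposition is rotation-invariant given $V$. Hence, given $V_i$, the subspace $U_i$ is uniform in $V_i$ and $\xi_i$ is uniform in $U_i$. So each child is a task, with dimension between $p/2$ and $p$. Moreover, $x^\top\xi=K^{-1/2}x^\top\xi_i$ for all $x\in V_i$.

Visit the $S$ leaves from left to right, drawing $\tau=\lfloor T/S\rfloor$ prompts from each. Leftover rounds reuse the last prompt law. At a leaf, $\lambda=(bS)^{-1/2}$ and $d/2^{g+1}\le D\le d$. Since $S^2D^2\ge16T$, the condition $\tau\lambda^2/p\le D/8$ holds.

**Information passed to the children.** For a task, let $\iota=\mathcal I(\xi;W\mid V)$, where $W$ is the state when its first leaf begins. Define $\iota_i$ and $W_i$ in the same way for its children. Put
$$\mathcal G_i=(W,V,U_0,\dots,U_K,\xi_1,\dots,\xi_{i-1}).$$
The data seen during earlier children is generated from $\mathcal G_i$ and fresh randomness. So $W_i$ is independent of $\xi_i$ given $\mathcal G_i$. Furthermore,
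$$\Delta_i:=\mathcal I(\xi_i;\mathcal G_i\mid U_i,V_i)=\mathcal I(\xi_i;W\mid V,U_0,\dots,U_K,\xi_1,\dots,\xi_{i-1}).$$
The decomposition is independent of $W$ given $(V,\xi)$. The chain rule therefore gives $\sum_i\Delta_i\le\iota$.

Apply Lemma 5 conditionally on $V_i$, with $r=\lfloor\zeta s\rfloor$ for a small constant $\zeta\le1/4$. By (7), $r\ge1$ and $M/r=o(d)$ for large $d$. Using $p/s\le4K$ and $bp\le d$, we obtain
$$\frac1K\sum_i\iota_i\le\frac Mr+12\iota+3\zeta d\le12\iota+4\zeta d.$$
The root has $\iota=0$, so the average over leaves is at most $4\cdot12^g\zeta d$. Choose $\zeta$ to make this at most $d/2^{g+8}$. Then at least half the leaves have $\iota\le d/2^{g+7}\le D/64$. By Lemma 4,
$$\mathbb E\,\mathrm{Regret}_T\ge\frac{S\tau}{14\sqrt{Sd}}=\Omega(T^{3/4}).$$

**Coverage.** Given the tree, the prompts are independent and therefore oblivious. For (b), the uniform mixture of the leaf laws covers them with coefficient $S\le T$.

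For (a), truncate each prompt coordinate toward zero to a multiple of $T^{-3}$. A learner on truncated prompts is also a learner on the original prompts, with the same memory. Truncation changes each reward gap by at most $T^{-2}$. Coupling the labels therefore changes the expected regret by $O(1)$.

Let $\nu$ be uniform on the grid points of the unit ball that are supported in one block. This law does not depend on the tree. Its support has size at most $b(2T^3+1)^h\le T^{5h}\le C$, so every law on it is $C$-covered.

Finally, average over the learner's random string and fix a tree on which the expected regret is at least its mean. ∎

## E TECHNICAL LEMMAS

**Fact 1 (Achlioptas, 2001).** *For fixed $v\in\mathbb R^d$ and uniform $G\in\{\pm1\}^{d\times k}$, we have $\frac12\|v\|^2\le\|G^\top v\|^2/k\le\frac32\|v\|^2$ with probability at least $1-2e^{-k/24}$.*

**Fact 2 (Batson et al., 2012).** *For finitely many $v_i\in\mathbb R^d$ and $\gamma\in(0,1)$, one can deterministically find weights $\alpha_i\ge0$, at most $O(d/\gamma^2)$ of them nonzero, such that*
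$$(1-\gamma)\sum_iv_iv_i^\top\preceq\sum_i\alpha_iv_iv_i^\top\preceq\sum_iv_iv_i^\top.$$

**Fact 3 (Abbasi-Yadkori et al., 2011).** *If $\|v_s\|\le1$ and $V_s=I_d+\sum_{i<s}v_iv_i^\top$, then $\sum_{s\le m}\|v_s\|_{V_s^{-1}}^2\le2d\log(1+m)$.*

**Fact 4 (Donsker–Varadhan inequality).** *For probability measures $P,Q$ and a function $f$ with $\mathbb E_Qe^f<\infty$, we have $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.*
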